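# A Complexity Trichotomy for Minimizing a Smooth Increasing Function of a Fixed Number of Submodular Functions, with an Application to Products and Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $F$ be a fixed, polynomial-time computable $C^3$ function on $[0,1]^p$ with positive partial derivatives. We determine the complexity of minimizing $F(f_1(x),\dots,f_p(x))$ over $\{0,1\}^n$, where the $f_i$ are submodular and each is declared in advance to be increasing, decreasing or unrestricted. The answer is read from the Hessian of $F$, restricted to a cone of directions tangent to the level sets. If it is nonpositive as a bilinear form, the problem is solvable in time polynomial in the input size and the number of digits of accuracy. If it is nonpositive only as a quadratic form, the problem is NP-hard, but has a pseudo-polynomial algorithm and a fully polynomial additive approximation scheme. Otherwise it is strongly NP-hard. In the last two cases exponentially many oracle calls are also necessary. The polynomial case rests on a new algorithm that nests submodular minimizations, and it contains objectives for which no smooth auxiliary function of Dinkelbach type exists. As an application we classify ratios, and products of any fixed number of factors, formed from smooth positive increasing functions of supermodular or submodular functions.

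**Keywords** 0–1 programming • Submodular function • Composite functions • Complexity classification • Fractional programming

## 1 Introduction

Our subject is the 0–1 composite problem

$$(CP)\qquad \min_{x\in B_n}\ F\big(f_1(x),\dots,f_p(x)\big),$$

where $B_n=\{0,1\}^n$. The integer $p$, the outer function $F$ and a partition of $\{1,\dots,p\}$ into three sets $I,D,J$ are fixed. The input is the vector $f=(f_1,\dots,f_p)$ of *criteria*. We write $U=[0,1]^p$ and assume throughout that:

(A1) $F$ is $C^3$ on a neighbourhood of $U$, and its first partial derivatives are positive on $U$;

(A2) at a rational $z\in U$, the value $F(z)$ can be approximated within $2^{-L}$ in time polynomial in $L$ and the size of $z$;

(A3) each $f_i:B_n\to[0,1]$ is submodular, is given by a value oracle, and takes values that are multiples of $1/M$ for a given integer $M$; it is increasing if $i\in I$ and decreasing if $i\in D$.

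The criteria with index in $J$ are called *free*. Any other fixed box reduces to $U$ by rescaling. A point is *$\varepsilon$-optimal* if its value exceeds the minimum by at most $\varepsilon$.

Hansen and Meyer [12] studied the case $p=2$ in the form $\max \varphi(v(x))/\rho(w(x))$, with $v$ and $-w$ supermodular. They found sufficient conditions for polynomial solvability, which combine convexity of the outer functions with a property such as monotonicity of one criterion. They showed that some of their assumptions cannot simply be dropped, and asked for polynomial classes with more than two factors. We locate the boundary of polynomial solvability exactly, for every $F$ satisfying (A1)–(A2) and every partition.

Put

$$K=\{d\in\mathbb R^p: d_i\ge0\ (i\in I),\ d_i\le0\ (i\in D)\},\qquad K(z)=\{d\in K:\nabla F(z)\cdot d=0\}.$$

The cone $K(z)$ consists of the directions in which $f$ may move when $x$ increases while the objective stays constant to first order. Two conditions govern the problem:

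(H1) $d^{T}\nabla^2F(z)\,d\le0$ for all $z\in U$ and all $d\in K(z)$;

(H2) $d^{T}\nabla^2F(z)\,e\le0$ for all $z\in U$ and all $d,e\in K(z)$.

Clearly (H2) implies (H1). Under (A1)–(A3) we prove the following three theorems. Constants and degrees of polynomials may depend on $F$ and $p$.

**Theorem 1.** *If (H2) holds, an $\varepsilon$-optimal solution of (CP) can be found in time polynomial in $n$, $\log M$ and $\log(1/\varepsilon)$. If moreover $F$ is a quotient of integer polynomials whose denominator has no zero in $U$, an optimal solution can be found in time polynomial in $n$ and $\log M$.*

**Theorem 2.** *If (H1) holds, an $\varepsilon$-optimal solution can be found in time polynomial in $n$, $\log M$ and $1/\varepsilon$. One can also be found in time polynomial in $n$, $M$ and $\log(1/\varepsilon)$.*

**Theorem 3.**

*a) If (H2) fails, finding an $\varepsilon$-optimal solution is NP-hard, and for even $n$ a deterministic algorithm needs at least $2^{n/2}-1$ evaluations of $f$. This holds with $\log M$ and $\log(1/\varepsilon)$ in $O(n)$.*

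*b) If (H1) fails, the problem is NP-hard, and a deterministic algorithm needs at least $2^n-1$ evaluations, even with $M$ and $1/\varepsilon$ polynomial in $n$.*

*In both cases NP-hardness holds when any one prescribed criterion is quadratic and the others are linear.*

We call the problem *polynomial* in the situation of Theorem 1 and *strongly NP-hard* in that of Theorem 3b).

The main result is Theorem 1. Condition (H2) does not make $F\circ f$ submodular, and in general the question "is the optimum at most $\gamma$?" cannot be handed to a smooth auxiliary function that preserves submodularity (Example 1). Instead we solve the equation $F=\gamma$ for one monotone criterion. The resulting function of $x$ need not be supermodular, but its *monotone hull* is. Evaluating this hull is a problem of the same kind with one criterion fewer, and this gives a recursion.

Section 2 fixes notation and reviews earlier work. Section 3 describes the algorithm and proves Theorems 1 and 2. Products and ratios are treated in Sect. 4. Section 5 proves Theorem 3 and settles the case of linear criteria, and Sect. 6 lists open questions.

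## 2 Definitions and Related Works

### 2.1 Notation

The symbols $\wedge$, $\vee$ and $\le$ are understood componentwise. A function $h$ on $B_n$ is *submodular* if $h(x\wedge y)+h(x\vee y)\le h(x)+h(y)$ for all $x,y$. Equivalently, all its mixed second differences are nonpositive. It is *supermodular* if $-h$ is submodular. "Increasing" and "decreasing" are meant in the weak sense, and a linear criterion may have a constant term. We put $|x|=\sum_j x_j$.

We write $u^i$ for the $i$th unit vector of $\mathbb R^p$, $\|\cdot\|$ for the $\ell_1$ norm, and $g=\nabla F$. We fix rationals $\alpha,\beta$ with $0<\alpha\le g_i\le\beta$ on $U$. By (A1), (A2) and finite differences, $g$ can be approximated in polynomial time at rational points of $U$, and so can $\nabla^2F$ at a fixed rational interior point.

We write $a\preceq b$ if $b-a\in K$. Thus $x\le y$ implies $f(x)\preceq f(y)$. The set $\mathrm{box}(a,b)$ consists of the points between $a\wedge b$ and $a\vee b$. If $a\preceq b$, then $a\preceq z\preceq b$ for all $z\in\mathrm{box}(a,b)$.

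### 2.2 Two Subroutines

A submodular function whose values are rationals with a common denominator and of size at most $L$ can be minimized in time polynomial in $n$ and $L$, given a value oracle [10]. We shall only have approximate values. The remedy is the familiar one of adding a strictly submodular function; see, e.g., [13].

**Lemma 1.** *Let $h$ be submodular and $|\tilde h-h|\le\delta$ on $B_n$. Then $\tilde h(x)+2\delta|x|(n-|x|)$ is submodular, and each of its minimizers minimizes $h$ within $(n^2+2)\delta$.*

*Proof.* The mixed second differences of $\tilde h$ are at most $4\delta$, and those of the added term equal $-4\delta$. The added term lies between $0$ and $\delta n^2/2$. ∎

For a continuous increasing function $\psi$ on $[0,1]$, put
$$r_\gamma(\psi)=\max\big(\{0\}\cup\{t:\psi(t)\le\gamma\}\big).$$

**Lemma 2.** *If $\psi(t')-\psi(t)\ge\alpha(t'-t)$ whenever $t\le t'$, then $r_\gamma(\psi)$ can be computed within $\delta$ from $O(\log(1/\delta))$ estimates of $\psi$, each with error at most $\alpha\delta/2$.*

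*Proof.* If the estimate at $t$ is at most $\gamma$, then $r_\gamma(\psi)\ge t-\delta/2$. Otherwise $r_\gamma(\psi)\le t+\delta/2$. Bisect until the interval has length at most $\delta$, and return its midpoint. ∎

### 2.3 Composite Objectives

Topkis [21] gave rules under which the composition of a convex or concave function with a monotone submodular or supermodular function is submodular. Fujishige and Iwata [6] minimized a submodular function plus a concave function of a positive linear one. Hansen and Meyer [12] enumerate the breakpoints of $\max_x\{v(x)-\lambda w(x)\}$. This is polynomial when both criteria are linear, when one takes few values, or when one is monotone and a weak injectivity condition holds. Their method needs no smoothness and only compares objective values; in these two respects it is more general than ours. Kawase and Miyauchi [14] studied the related densest subgraph problem with a convex or concave size function.

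Concave minimization over a polytope is NP-hard already in very low rank, by Pardalos and Vavasis [20] and Matsui [15]. Approximation schemes are known for products and for low-rank quasi-concave functions [8, 9, 17]. The grid of weight vectors in our proof of Theorem 2 comes from that line of work. Condition (H1) is the classical second-order condition for quasi-concavity [1], imposed only on the cone $K(z)$. We know of no earlier classification of the outer functions for which (CP) is tractable.

### 2.4 Ordinal Submodularity

Milgrom and Shannon [16] developed an ordinal theory of complementarity and related it to monotonicity of marginal rates of substitution. Lemma 6 and Proposition 1 below adapt that idea to a single level set.

Proposition 1 implies that, under (H2), the function $h=F\circ f$ satisfies
$$\max\{h(x),h(y)\}\ge\min\{h(x\wedge y),h(x\vee y)\}.$$
This property was studied by Murota and Shioura [18] and by Fujishige and Mizutani [7]. By itself it cannot yield a polynomial algorithm, since it holds for the function that equals $-1$ at one hidden point and $0$ elsewhere.

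## 3 A Nested Algorithm

Section 3.1 states the algorithm. Section 3.2 turns (H1) and (H2) into global properties of $F$, from which correctness follows in Sect. 3.3. Theorems 1 and 2 are proved in Sect. 3.4.

### 3.1 Description

A criterion is *frozen* once it has been replaced by a rational constant in $[0,1]$. Freezing a criterion, or fixing variables, produces another instance of (CP). Let OPT denote the optimal value of the current instance.

There are two mutually recursive procedures. SOLVE$(f,\varepsilon)$ returns an $\varepsilon$-optimal solution. TEST$(f,\gamma,\varepsilon)$ returns a point $x$ such that

$$\mathrm{OPT}\le\gamma\ \Longrightarrow\ F(f(x))\le\gamma+\varepsilon. \tag{1}$$

**PROCEDURE SOLVE.** Put $\delta=\varepsilon/4$. Start with rationals $\gamma^-<F(0,\dots,0)$ and $\gamma^+\ge F(1,\dots,1)$, and with any incumbent point. While $\gamma^+-\gamma^->\delta$, do the following.

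Step 1. Let $\gamma=(\gamma^-+\gamma^+)/2$ and $x=\mathrm{TEST}(f,\gamma,\delta)$. Estimate $F(f(x))$ within $\delta$.

Step 2. If the estimate is at most $\gamma+2\delta$, make $x$ the incumbent and set $\gamma^+=\gamma$. Otherwise set $\gamma^-=\gamma$.

At the end return the incumbent.

Suppose now that some criterion with index in $I\cup D$ is not frozen, say $f_1$. Complementing all variables exchanges $I$ and $D$ and preserves both submodularity and (H2). We may therefore assume $1\in I$. Write $f=(f_1,\bar f)$, $\delta=\varepsilon/4$ and $\gamma'=\gamma+\delta$, and define

$$\theta(x)=r_{\gamma'}\big(t\mapsto F(t,\bar f(x))\big),\qquad \Theta(x)=\max_{y\le x}\theta(y).$$

Thus $\theta(x)$ is the largest value of the first criterion that keeps the objective at most $\gamma'$, or $0$ if there is none. We have

$$\Theta(x)=r_{\gamma'}(\psi_x),\qquad\text{where }\ \psi_x(t)=\min_{y\le x}F(t,\bar f(y)). \tag{2}$$

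The function $\psi_x$ satisfies the hypothesis of Lemma 2. Its values are optimal values of instances in which $f_1$ is frozen. Hence $\Theta(x)$ can be approximated by recursive calls to SOLVE.

**PROCEDURE TEST, recursive case.**

Step 1. Find a $\delta$-optimal solution $y$ of the instance $(1,\bar f)$, and estimate $F(1,\bar f(y))$ within $\delta$. If the estimate is at most $\gamma'+2\delta$, return $y$.

Step 2. Using (2) and Lemmas 1 and 2, find a point $\hat x$ that minimizes $f_1-\Theta$ within $\delta/(2\beta)$.

Step 3. Return a $\delta$-optimal solution of $\min_{y\le\hat x}F(f_1(\hat x),\bar f(y))$.

It remains to treat the case in which all monotone criteria are frozen. If $J=\emptyset$, any point is optimal. Otherwise let $z(t)\in U$ have all its free coordinates equal to $t$ and its other coordinates equal to the frozen values. In this case put $\delta=\varepsilon/(2p\beta+\beta/\alpha)$.

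**PROCEDURE TEST, base case.**

Step 1. With $r=r_\gamma(F\circ z)$, use Lemma 2 to find a rational $t\in[r,r+2\delta]\cap[0,1]$.

Step 2. Find a positive rational vector $\mu$ with $\|\mu-g(z(t))\|\le\delta$, and return a minimizer of the submodular function $\mu\cdot f$.

### 3.2 Properties of the Level Sets

**Lemma 3.** *For $y,z\in U$ there is $y^\circ\in\mathrm{box}(y,z)$ with $F(y^\circ)=F(z)$ such that the numbers $F(y)-F(z)$ and $g(z)\cdot(y-y^\circ)$ have the same sign, and both have absolute value between $\alpha\|y-y^\circ\|$ and $\beta\|y-y^\circ\|$.*

*Proof.* If $F(y)\ge F(z)$, move from $y$ along the segment towards $y\wedge z$ until the value $F(z)$ is reached. Otherwise move towards $y\vee z$. In both cases all coordinates of $y-y^\circ$ have the same sign. ∎

**Lemma 4.** *Let $a\preceq b$ in $U$ and $F(a)=F(b)$. There is a $C^2$ path $m:[0,1]\to\mathrm{box}(a,b)$ from $a$ to $b$ along which $F$ is constant and $m'(s)\in K(m(s))$. If (H1) holds, then*
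$$g(a)\cdot(b-a)\ge0\quad\text{and}\quad g(b)\cdot(a-b)\ge0. \tag{3}$$

*Proof.* Assume $a\ne b$. Write $b-a=\xi-\zeta$, where $\xi,\zeta\ge0$ have disjoint supports. Both are nonzero because $F(a)=F(b)$, and both $\xi$ and $-\zeta$ belong to $K$. For $s\in[0,1]$,
$$F(a+s\xi)\ge F(a)=F(b)\ge F(a+s\xi-\zeta).$$
So there is a unique $t(s)\in[0,1]$ for which $m(s)=a+s\xi-t(s)\zeta$ has value $F(a)$. We have $t(0)=0$ and $t(1)=1$. By the implicit function theorem $t$ is $C^2$, and
$$t'=\frac{g(m)\cdot\xi}{g(m)\cdot\zeta}>0.$$
Hence $m'=\xi-t'\zeta\in K(m)$.

Differentiating $F\circ m$ twice gives $t''\,g(m)\cdot\zeta=m'^{T}\nabla^2F(m)\,m'$. Under (H1) the function $t$ is therefore concave, and $t'(0)\ge1\ge t'(1)$. These two inequalities are (3). ∎

**Lemma 5.** *Assume (H1). Let $y,z\in U$ satisfy $y\preceq z$ or $z\preceq y$, and let $F(y)\ge F(z)$. Then*
$$g(z)\cdot(y-z)\ge\frac{\alpha}{\beta}\big(F(y)-F(z)\big).$$

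*Proof.* The point $y^\circ$ of Lemma 3 is comparable with $z$ for $\preceq$, so $g(z)\cdot(y^\circ-z)\ge0$ by (3). Add the bound on $g(z)\cdot(y-y^\circ)$ from Lemma 3. ∎

**Lemma 6.** *Assume (H2). Let $a\preceq b$ in $U$ and $F(a)=F(b)$. Then $g(b)\cdot d\le0$ for every $d\in K(a)$, and the ratio $g_i(b)/g_i(a)$ is the same for all $i\in J$.*

*Proof.* If $I\cup J$ or $D\cup J$ is empty, then $J=\emptyset$ and $K(a)=\{0\}$, and there is nothing to prove. Otherwise take $i\in I\cup J$, $k\in D\cup J$, and the path $m$ of Lemma 4. The vector $u^i/g_i(m)-u^k/g_k(m)$ lies in $K(m)$, so by (H2)
$$\frac{d}{ds}\log\frac{g_i(m)}{g_k(m)}=\Big(\frac{u^i}{g_i(m)}-\frac{u^k}{g_k(m)}\Big)^{T}\nabla^2F(m)\,m'\le0.$$
With $\tau_i=g_i(b)/g_i(a)$, this gives $\max_{I\cup J}\tau_i\le\min_{D\cup J}\tau_k$. Choose $\tau$ between these two numbers. Then $\tau_i\le\tau$ on $I$, $\tau_i\ge\tau$ on $D$, and $\tau_i=\tau$ on $J$. For $d\in K(a)$ we obtain
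$$g(b)\cdot d=\sum_i(\tau_i-\tau)\,g_i(a)\,d_i\le0.\qquad∎$$

The next lemma says that the level sets are flat in the free coordinates.

**Lemma 7.** *Assume (H2). If $y,z\in U$ differ only in coordinates from $J$, then $F(y)-F(z)=\sigma\, g(z)\cdot(y-z)$ for some $\sigma\in[\alpha/\beta,\beta/\alpha]$.*

*Proof.* The point $y^\circ$ of Lemma 3 also differs from $z$ only on $J$, so $z\preceq y^\circ$. By (3), $g(z)\cdot(y^\circ-z)\ge0\ge g(y^\circ)\cdot(y^\circ-z)$. By Lemma 6 these two scalar products differ by a positive factor, so both vanish. Lemma 3 now gives the claim. ∎

**Proposition 1.** *Assume (H2). Let $a,b,c,d\in U$ satisfy*
$$a\preceq b\preceq d,\qquad a\preceq c\preceq d,\qquad a+d\le b+c.$$
*If $F(b)\le\gamma$, $F(c)\le\gamma$ and $F(a)\ge\gamma$, then $F(d)\le\gamma$.*

*Proof.* We first lower $b$ and $c$ until $a+d=b+c$. For $i\in I\cup D$, replace $c_i$ by $a_i+d_i-b_i$. This number is at most $c_i$, and it lies between $a_i$ and $d_i$ because $b_i$ does. For $i\in J$, decrease $b_i$ and $c_i$ within $[0,1]$ until their sum is $a_i+d_i$. All hypotheses are preserved. Put $e=c-a=d-b\in K$. Then $\mathrm{box}(a,b)+e=\mathrm{box}(c,d)\subseteq U$.

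Next we move $a$ and $b$ onto the level $\gamma$. Write $b-a=\xi-\zeta$ with $\xi,\zeta\ge0$ of disjoint supports. Since $a-\zeta=a\wedge b$ and $b+\zeta=a\vee b$, there are $\sigma,\tau\in[0,1]$ such that $a'=a-\sigma\zeta$ and $b'=b+\tau\zeta$ both have value $\gamma$. These points lie in $\mathrm{box}(a,b)$, and
$$b'-a'=\xi-(1-\sigma-\tau)\zeta.$$
If $\sigma+\tau\le1$, this vector is in $K$. Otherwise $b'\ge a'$, and $F(a')=F(b')$ forces $a'=b'$. In either case $a'\preceq b'$.

Let $m$ be the path of Lemma 4 from $a'$ to $b'$, and put
$$\omega(s)=F(m(s)+e)-\gamma.$$
Since $a'+e\le c$, we have $\omega(0)\le0$. Consider any $s$ with $\omega(s)>0$. Lemma 3, applied to $y=m(s)+e$ and $z=m(s)$, gives a point $y^\circ\succeq m(s)$ of value $\gamma$ with $\|y-y^\circ\|\le\omega(s)/\alpha$. By Lemma 6, $g(y^\circ)\cdot m'(s)\le0$. As $g$ is Lipschitz and $m'$ is bounded,
$$\omega'(s)=g(y)\cdot m'(s)\le\big(g(y)-g(y^\circ)\big)\cdot m'(s)\le C\,\omega(s),$$
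with $C$ independent of $s$.

Thus $\omega(s)\exp(-Cs)$ is decreasing on every interval on which $\omega$ is positive. Since $\omega(0)\le0$, the function $\omega$ never becomes positive. Finally $d=b+e\le b'+e$, so $F(d)\le\gamma+\omega(1)\le\gamma$. ∎

### 3.3 Correctness of the Nested Algorithm

It is classical that the monotone hull of a supermodular function is supermodular [5]. Here the hull is supermodular although $\theta$ itself is not assumed to be.

**Proposition 2.** *Assume (H2), $1\in I$, and*
$$F(1,\bar f(x))>\gamma'\quad\text{for all }x\in B_n. \tag{4}$$
*Then $\Theta$ is supermodular.*

*Proof.* By (4) and the definition of $\theta$,
$$F(\theta(x),\bar f(x))\ge\gamma'\ \text{ for all }x,\ \text{ with equality if }\theta(x)>0. \tag{5}$$
Let $x,y\in B_n$. The function $\Theta$ is nonnegative and increasing, so the supermodular inequality is immediate if $\Theta(x)=0$ or $\Theta(y)=0$.

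Otherwise choose $x'\le x$ and $y'\le y$ with $\theta(x')=\Theta(x)>0$ and $\theta(y')=\Theta(y)>0$. Define
$$a=\big(\theta(x'\wedge y'),\bar f(x'\wedge y')\big),\qquad b=\big(\theta(x'),\bar f(x')\big),\qquad c=\big(\theta(y'),\bar f(y')\big),$$
$$d=\big(\min\{1,\,b_1+c_1-a_1\},\ \bar f(x'\vee y')\big).$$
The point $x'\wedge y'$ lies below both $x$ and $y$. The choice of $x'$ and $y'$ therefore gives $a_1\le b_1$ and $a_1\le c_1$; this is where the hull is needed. It follows that $d_1\ge b_1$ and $d_1\ge c_1$, and clearly $a_1+d_1\le b_1+c_1$. In the other coordinates, the relations required by Proposition 1 follow from (A3).

By (5), $F(b)=F(c)=\gamma'\le F(a)$. Proposition 1 yields $F(d)\le\gamma'$. By (4) we must have $d_1<1$, and so
$$\theta(x'\vee y')\ge d_1=b_1+c_1-a_1.$$
Consequently
$$\Theta(x\vee y)+\Theta(x\wedge y)\ge\theta(x'\vee y')+\theta(x'\wedge y')\ge b_1+c_1=\Theta(x)+\Theta(y).\qquad∎$$

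**Proposition 3.** *Under (H2), SOLVE returns an $\varepsilon$-optimal solution and TEST satisfies (1).*

*Proof.* We use induction on the number of monotone criteria that are not frozen. Let $x^*$ be optimal.

*TEST, base case.* Suppose $\mathrm{OPT}\le\gamma$. Since $F(z(0))\le\mathrm{OPT}\le F(z(1))$, we have $F(z(r))=\min\{\gamma,F(z(1))\}$. The point $z=z(t)$ therefore satisfies
$$\mathrm{OPT}\le F(z)\le\gamma+2p\beta\delta.$$
By Lemma 7, $g(z)\cdot(f(x^*)-z)\le0$. The returned point $x$ minimizes $\mu\cdot f$, and $f(x)-f(x^*)\in[-1,1]^p$. Hence $g(z)\cdot(f(x)-z)\le\delta$. By Lemma 7 again, $F(f(x))\le F(z)+\beta\delta/\alpha\le\gamma+\varepsilon$.

*TEST, recursive case.* All calls to SOLVE have $f_1$ frozen and are correct by induction. If Step 1 returns $y$, then
$$F(f(y))\le F(1,\bar f(y))\le\gamma'+3\delta=\gamma+\varepsilon.$$
Otherwise $F(1,\bar f(y))>\gamma'+\delta$, and (4) holds because $y$ is $\delta$-optimal. By Proposition 2 the function $f_1-\Theta$ is submodular, so Step 2 can be carried out.

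Suppose $\mathrm{OPT}\le\gamma$. Then $F(f(x^*))\le\gamma'-\delta$, and (5) gives $\theta(x^*)\ge f_1(x^*)+\delta/\beta$. The minimum of $f_1-\Theta$ is thus at most $-\delta/\beta$, and so $\Theta(\hat x)>f_1(\hat x)\ge0$. By (2), $\psi_{\hat x}(f_1(\hat x))\le\gamma'$. Since $f_1$ is increasing, the point $y\le\hat x$ returned in Step 3 satisfies
$$F(f(y))\le F(f_1(\hat x),\bar f(y))\le\gamma'+\delta\le\gamma+\varepsilon.$$

*SOLVE.* The incumbent always has value at most $\gamma^++3\delta$. When $\gamma^-$ is raised to $\gamma$, the point returned by TEST has value above $\gamma+\delta$, so $\mathrm{OPT}>\gamma$ by (1). Thus $\gamma^-<\mathrm{OPT}$ throughout, and the final incumbent has value at most $\mathrm{OPT}+4\delta$. ∎

### 3.4 Polynomial and Pseudo-Polynomial Cases

*Proof of Theorem 1.* Let $L$ bound $\log M$, the size of $\varepsilon$ (which we take to be a power of 2), and the sizes of the frozen constants. One execution of SOLVE calls TEST $O(L)$ times. Each of these calls performs at most one submodular minimization.

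In the recursive case, this minimization asks for polynomially many values of $\Theta$, each within $\Omega(\varepsilon/n^2)$. The procedures are deterministic, so the computed values define a single function on $B_n$, as Lemma 1 requires. They are dyadic rationals of size $O(L+\log n)$, and each needs $O(L+\log n)$ recursive calls.

Hence SOLVE performs polynomial work and makes polynomially many recursive calls, in which $L$ is replaced by $O(L+\log n)$. The depth of the recursion is at most $p$, so the total time is polynomial. Correctness is Proposition 3.

If $F$ is a quotient of integer polynomials of degree at most $k$, each objective value is a fraction with denominator $O(M^k)$. Distinct values then differ by $\Omega(M^{-2k})$, and it suffices to take $\varepsilon$ below this gap. ∎

For Theorem 2 we show that an optimal solution minimizes a weighted sum of the criteria.

**Proposition 4.** *Assume (H1). Let $x^*$ be optimal and $\lambda=g(f(x^*))$. Then $x^*$ minimizes $\lambda\cdot f$, and every $x\le x^*$ satisfies*
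$$F(f(x))-\mathrm{OPT}\le\frac{\beta}{\alpha}\,\lambda\cdot\big(f(x)-f(x^*)\big). \tag{6}$$

*Proof.* By Lemma 5, inequality (6) holds for all $x\le x^*$ and all $x\ge x^*$. In particular $\lambda\cdot f(x)\ge\lambda\cdot f(x^*)$ for these points. For arbitrary $x$, submodularity gives
$$\lambda\cdot f(x)\ge\lambda\cdot f(x\wedge x^*)+\lambda\cdot f(x\vee x^*)-\lambda\cdot f(x^*)\ge\lambda\cdot f(x^*).\qquad∎$$

*Proof of Theorem 2.* It suffices to produce a list containing an $\varepsilon/2$-optimal point, and then to compare its members using estimates within $\varepsilon/4$. Let $x^*$ and $\lambda$ be as in Proposition 4.

For the first bound, put $\delta=\alpha\varepsilon/(2\beta(2n+1))$. For each $\mu\in(0,\beta+\delta]^p$ whose entries are multiples of $\delta/p$, list a minimizer $\hat x$ of $\mu\cdot f(x)+2\delta|x|$. One of these vectors satisfies $\|\mu-\lambda\|\le\delta$; consider its $\hat x$.

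Since $x^*$ minimizes the submodular function $\lambda\cdot f$, we have $\lambda\cdot f(\hat x\wedge x^*)\le\lambda\cdot f(\hat x)$. Hence $\mu\cdot f(\hat x\wedge x^*)\le\mu\cdot f(\hat x)+\delta$. If $\hat x\not\le x^*$, the term $2\delta|x|$ would make $\hat x\wedge x^*$ strictly better than $\hat x$. So $\hat x\le x^*$. Comparing $\hat x$ with $x^*$ gives $\lambda\cdot(f(\hat x)-f(x^*))\le(2n+1)\delta$, and $\hat x$ is $\varepsilon/2$-optimal by (6).

For the second bound, let $k$ range over $\{-M,\dots,M\}^p$ and consider the system in $\mu$
$$k\cdot\mu\ge1\ \text{ if }k\cdot\lambda>0,\qquad k\cdot\mu=0\ \text{ if }k\cdot\lambda=0.$$
A multiple of $\lambda$ is feasible, and the system implies $\mu_i\ge1$ for all $i$, so it has a vertex. By Cramer's rule, a multiple of this vertex is an integer vector $\mu$ with entries between $1$ and $p!M^p$. The numbers $k\cdot\mu$ and $k\cdot\lambda$ have the same sign for every $k$, so $\mu\cdot f$ and $\lambda\cdot f$ have the same minimizers.

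These minimizers are closed under $\wedge$. The least one lies below $x^*$ and is optimal by (6). It is found by minimizing $\mu\cdot f(x)+|x|/(2nM)$. We list this minimizer for every integer vector $\mu$ in the stated range. ∎

Dinkelbach's method replaces the inequality $F\le\gamma$ by an equivalent inequality $\Psi\le0$ for which $\Psi\circ f$ is submodular. The following example shows that Theorem 1 goes beyond this approach.

*Example 1.* Let $p=4$, $I=\{1,2\}$ and $D=\{3,4\}$. With the linear forms $r=z_1+z_2$, $s=z_1-z_2$, $t=z_4-z_3$ and a small rational $\eta>0$, put
$$F(z)=z_1+z_2+z_3+z_4+\eta\,(-3r^2+s^2+2st-t^2).$$
Its Hessian is $2\eta q$, where
$$q=-3rr'+(ss'+st'+ts'-tt').$$
The bracket is borrowed from the inequality of Clauser, Horne, Shimony and Holt [4]. It equals $\pm2$ whenever $s,t,s',t'\in\{-1,1\}$.

Write $\bar u^i=u^i/g_i(z)$. The cone $K(z)$ is generated by the vectors $d^{ik}=\bar u^i-\bar u^k$ with $i\in I$, $k\in D$. At $\eta=0$ these have $r=1$ and $s,t=\pm1$, so $q\le-1$ on every pair of them. By continuity (H2) holds for small $\eta$, and (CP) is solvable exactly in polynomial time. The function $F$ is not quasi-concave, since $q$ is positive on the tangent direction $\bar u^1-\bar u^2$.

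Suppose that a $C^2$ function $\Psi$ with positive partial derivatives has the same level set as $F$ through an interior point $z$, and that $\Psi\circ f$ is submodular for every instance $f$. Let $h$ be the bilinear form $\nabla^2\Psi(z)$. On the tangent hyperplane, $h$ is a positive multiple of $q$. Linear instances with $n=2$ and small coefficients show that $h\le0$ on $K\times K$. With $h_{ij}=h(\bar u^i,\bar u^j)$, it follows that
$$h(d^{13},d^{13})+h(d^{24},d^{24})-h(\bar u^3-\bar u^4,\bar u^3-\bar u^4)=h_{11}+h_{22}+2h_{34}-2h_{13}-2h_{24}\le0.$$
The left side involves only tangent vectors. With $q$ in place of $h$ it tends to $-1-1+4=2$ as $\eta\to0$, uniformly in $z$. So for small $\eta$ no such $\Psi$ exists.

## 4 Application to Products and Ratios

### 4.1 Products of Composite Functions

The question about more than two factors in [12, Sect. 6] concerns the problem

$$(PP)\qquad\max_{x\in B_n}\ \prod_{i=1}^p\varphi_i(v_i(x)).$$

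Here the $v_i:B_n\to[0,1]$ are supermodular, and each is declared increasing, decreasing or free. We assume that each $\varphi_i$ is positive and satisfies (A1)–(A2) on $[0,1]$. Define

$$\kappa_i=\frac{\varphi_i\varphi_i''}{(\varphi_i')^2}-1=\frac{(\log\varphi_i)''}{((\log\varphi_i)')^2}.$$

We take $p\ge2$ and exclude the trivial case in which all $v_i$ are monotone in the same direction.

**Proposition 5.** *Up to renumbering, (PP) is polynomial if the condition in the relevant row below holds for all independent choices of the arguments of the $\kappa_i$. Otherwise it is NP-hard.*

| | Criteria | Condition |
|---|---|---|
| a) | $p=2$, at least one monotone | $\kappa_1+\kappa_2\ge0$ |
| b) | $p=2$, both free | $\kappa_1+\kappa_2=0$ |
| c) | $p\ge3$; $v_2,\dots,v_p$ monotone in the same direction | $\kappa_1\ge0$, and $\kappa_1+\kappa_i\ge0$ for $i\ge2$ |
| d) | $p=3$; $v_1$ free, $v_2$ increasing, $v_3$ decreasing | $\kappa_1\le0$, and $\kappa_1+\kappa_i\ge0$ for $i=2,3$ |
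| e) | all other cases | $\kappa_i\ge0$ for monotone $v_i$, and $\kappa_i=0$ for free $v_i$ |

*Proof.* Put $f_i=1-v_i$ and $F=-\exp(-E)$, where $E(z)=-\sum_i\log\varphi_i(1-z_i)$. On tangent vectors, $\nabla^2F$ is a positive multiple of $\nabla^2E$. The substitution $\xi_i=d_i\,\partial E/\partial z_i$ maps $K(z)$ onto
$$K_0=\Big\{\xi\in K:\sum_i\xi_i=0\Big\}.$$
It turns (H2) into the requirement that $\langle\xi,\zeta\rangle=\sum_i\kappa_i\xi_i\zeta_i$ be nonnegative on $K_0\times K_0$. The cone $K_0$ is generated by the vectors $u^i-u^k$ with $i\in I\cup J$ and $k\in D\cup J$.

Up to a common sign, generators are $u^1-u^2$ in case a), $\pm(u^1-u^2)$ in case b), the vectors $u^i-u^1$ in case c), and $u^2-u^1$, $u^1-u^3$ in case d). Pairing them gives the first four rows.

In case e) the condition is sufficient, because $\xi_i\zeta_i\ge0$ for $i\in I\cup D$. For necessity there are three subcases.

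- If $J=\emptyset$, then $|I|,|D|\ge2$. Each $\kappa_i$ is the pairing of two generators that share only the index $i$, so $\kappa_i\ge0$.
- If $J=\{1\}$, then $I$ and $D$ are nonempty and one of them, say $I$, has two elements $i,j$. For $k\in D$ we get $\langle u^i-u^1,u^j-u^1\rangle=\kappa_1$ and $\langle u^i-u^1,u^1-u^k\rangle=-\kappa_1$. So $\kappa_1=0$.
- If $|J|\ge2$, take distinct $i,j\in J$ and a third index $k$. One of $\pm(u^i-u^k)$ lies in $K_0$. Pairing it with $\pm(u^i-u^j)$ gives $\kappa_i=0$.

In the last two subcases, pairing a generator that joins a monotone index $k$ to a free index with itself gives $\kappa_k\ge0$. Theorems 1 and 3 complete the proof. ∎

By the same substitution, (H1) says that $\langle\xi,\xi\rangle\ge0$ on $K_0$. Two special cases deserve mention.

- Minimizing $\prod_i(1+f_i)$ with $f_i$ submodular corresponds to $\varphi_i(t)=1/(2-t)$ and $\kappa_i=1$. Condition (H1) always holds. The problem is NP-hard if two factors are free or if all three kinds of factor occur, and it is polynomial otherwise.
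- Maximizing $\prod_i(1+v_i)$ has $\kappa_i=-1$ and is strongly NP-hard in every row. In particular, convexity of both factors, as listed in Fig. 4 of [12], is not sufficient. The reduction given there requires the reciprocal of one factor to be concave.

### 4.2 Composite Fractional Programming

Consider $\max\varphi(v(x))/\rho(w(x))$, where $v$ is supermodular, $w$ is submodular, and both have values in $[0,1]$. Let $\varphi$ and $\rho$ be positive and satisfy (A1)–(A2). Put $R_\varphi=\varphi\varphi''/(\varphi')^2$, and define $R_\rho$ likewise.

**Proposition 6.** *If $\min R_\varphi<\max R_\rho$, the problem is strongly NP-hard, even for increasing $v$ and $w$. If $\min R_\varphi\ge\max R_\rho$, the conclusions of Theorem 2 hold, and:*

- *when $v$ or $w$ is monotone, the problem is polynomial;*
- *when both are free, it is polynomial if $R_\varphi$ and $R_\rho$ equal the same constant, and NP-hard otherwise.*

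*Proof.* Take $\varphi_1=\varphi$, $v_1=v$, $\varphi_2(t)=1/\rho(1-t)$ and $v_2=1-w$. Then $\kappa_1+\kappa_2=R_\varphi-R_\rho$. Outside the trivial case, (H1) is equivalent to $\kappa_1+\kappa_2\ge0$. Apply rows a) and b) together with Theorems 2 and 3. ∎

The assumptions of [12] that $\varphi$ is convex and $\rho$ is concave amount to the special case $R_\varphi\ge0\ge R_\rho$.

## 5 Discussion: Limitations and Extensions

### 5.1 Limitations

A failure of (H1) or (H2) at a single point is enough for hardness, because a whole instance can be placed in a small neighbourhood of that point.

Call $(z,d,e)$ a *regular triple* if:

- $z$ is a rational interior point of $U$;
- $d,e\in K(z)$, and $d_i,e_i\ne0$ for all $i\in I\cup D$;
- all numbers $g_i(z)d_i$ and $g_i(z)e_i$ are rational.

For such a triple put
$$Q(s,t)=\tfrac12(sd+te)^T\nabla^2F(z)(sd+te)=q_{11}s^2+2q_{12}st+q_{22}t^2.$$

**Lemma 8.** *If (H2) fails, there is a regular triple with $q_{12}\ge2$. If (H1) fails, there is one with $d=e$ and $q_{11}\ge2$.*

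*Proof.* The substitution $\xi_i=g_i(z)d_i$ maps $K(z)$ onto the rational cone $K_0=\{\xi\in K:\sum_i\xi_i=0\}$, which does not depend on $z$. A failure of either condition implies $K_0\neq\{0\}$.

A nonzero member of $K_0$ has a positive coordinate $i\in I\cup J$ and a negative coordinate $k\in D\cup J$. So $K_0$ contains $u^j-u^k$ for all $j\in I$ and $u^i-u^j$ for all $j\in D$. The sum of these vectors has no zero coordinate in $I\cup D$. Rational vectors with this property are therefore dense in $K_0$.

A violation is a strict inequality, so it persists under small changes of $z$ and of the vectors in $K_0$. This gives a regular triple. Finally multiply $d$ and $e$ by a large integer. ∎

**Lemma 9.** *Fix a regular triple. Let $A$ and $B$ be linear forms on $B_n$ with nonnegative integer coefficients such that every variable occurs in $A+B$. Let $P$ be a quadratic polynomial with integer coefficients. Assume that in*
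$$Y=P-Q(A,B)$$
*the coefficient of every product of two distinct variables is at most $-2$. Let $N\ge n$ be an integer with $A,B\le N$ and $|P|\le N^2$ on $B_n$. Let $\chi$ be zero or the indicator function of one point.*

*Then one can construct an instance $f$ and a tolerance $\varepsilon$, in time polynomial in $n$ and $\log N$, such that every $\varepsilon$-optimal solution minimizes $P-\chi$. The numbers $M$ and $1/\varepsilon$ depend only on $N$ and are polynomial in $N$. For $\chi=0$ the criterion $f_1$ is quadratic and the others are linear. A nonzero $\chi$ changes $f$ only at the point where $\chi=1$.*

*Proof.* Let $\eta=1/(C_1N^3)$, where $C_1$ is a large integer constant. Consider first the real-valued map
$$f^0(x)=z+\eta\big(A(x)\,d+B(x)\,e\big)+\eta^2\,\frac{Y(x)-\chi(x)}{g_1(z)}\,u^1.$$
We have $Y=O(N^2)$ and $f^0(x)-z=O(\eta N)$. So for large $C_1$ the values of $f^0$ lie in a fixed compact neighbourhood of $z$ in the interior of $U$.

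The components other than the first are linear. The mixed second differences of $\chi$ lie in $\{-1,0,1\}$, so those of $f^0_1$ are at most $-\eta^2/\beta$. For $i\in I\cup D$, raising one variable changes $\eta(Ad_i+Be_i)$ by $\Omega(\eta)$ in the required direction. The last term of $f^0$ changes by only $O(\eta^2N^2)$. For large $C_1$, monotonicity therefore holds with margin $\Omega(\eta)$.

Since $g(z)\cdot d=g(z)\cdot e=0$, Taylor's formula gives
$$\begin{aligned}F(f^0(x))&=F(z)+\eta^2(Y-\chi)+\eta^2Q(A,B)+O(\eta^3N^3)\\&=F(z)+\eta^2(P-\chi)+O(\eta^2/C_1).\end{aligned}$$
Fix $C_1$ so that the error is at most $\eta^2/8$.

Now let $M=C_2N^8$. Write each component of $f^0$ as a multilinear polynomial of degree at most two plus a multiple of $\chi$. Replace each coefficient that is not identically zero by a multiple of $1/M$ within distance $1/M$. This can be done in polynomial time by Sect. 2.1. Values change by $O(N^2/M)=O(\eta^2/C_2)$. For a large constant $C_2$, the resulting $f$ satisfies (A3) and
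$$\big|F(f(x))-F(z)-\eta^2(P(x)-\chi(x))\big|\le\eta^2/4.$$
The function $P-\chi$ is integer-valued. A point that does not minimize it has objective value at least $\mathrm{OPT}+\eta^2/2$. So $\varepsilon=\eta^2/4$ is suitable. ∎

The index $1$ plays no special role in Lemma 9. For a graph with edge set $\mathcal E$, put
$$\mathrm{cut}(x)=\sum_{jk\in\mathcal E}(x_j+x_k-2x_jx_k).$$
Maximizing this function is the NP-hard maximum cut problem.

*Proof of Theorem 3b).* Take a regular triple with $q_{11}\ge2$, and put $A=|x|$, $B=0$ and $N=n$. Every product of two distinct variables has coefficient at least $4$ in $Q(A,B)$. Lemma 9 therefore applies both to $P=-\mathrm{cut}$ and to $P=0$. The first choice, with $\chi=0$, gives NP-hardness.

For the oracle bound, run the algorithm on the instance with $P=0$ and $\chi=0$. If it makes fewer than $2^n-1$ evaluations, some point is neither evaluated nor returned. Let $\chi$ be the indicator of that point. On the new instance the algorithm sees the same answers and returns a point that is not $\varepsilon$-optimal. ∎

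For part a) we use two known devices. One is to give each variable a second copy that stands for its complement, as in roof duality [2]. The other is geometrically growing weights, as in [15, 20].

*Proof of Theorem 3a).* Take a regular triple with $q_{12}\ge2$ and an integer $C\ge2+\max_{i,j}|q_{ij}|$. Use $n=2\ell$ variables $x_1,\dots,x_\ell,x'_1,\dots,x'_\ell$. Put
$$a_j=\ell(8C+1)^j,\qquad A=\sum_ja_jx_j,\qquad B=\sum_ja_jx'_j,\qquad r_j=x_j+x'_j-1,$$
$$P_0=\sum_ja_j^2r_j^2-2C\sum_{j<k}a_ja_kr_jr_k.$$

If all $r_j$ vanish, then $P_0=0$. Otherwise let $k$ be the largest index with $r_k\ne0$. Since $\sum_{j<k}a_j\le a_k/(8C)$ and $\sum_{j\le k}a_j\le2a_k$,
$$P_0\ge a_k^2-2C\cdot\frac{a_k}{8C}\cdot2a_k=\frac{a_k^2}{2}>\ell^2. \tag{7}$$

Let $P=P_0-\mathrm{cut}(x)$ for a graph on $\ell$ vertices. In $Y=P-Q(A,B)$, the coefficient of $x_jx'_j$ is
$$2a_j^2(1-q_{12})\le-2.$$
For $j\ne k$, the coefficients of $x_jx_k$, $x_jx'_k$ and $x'_jx'_k$ are at most
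$$-2\big(C-\max|q_{ij}|\big)a_ja_k+2\le-2.$$
Lemma 9 thus applies with $N=2^{O(\ell)}$. By (7), the minimizers of $P$ are the points at which $x'$ is the complement of $x$ and $x$ is a maximum cut. This proves NP-hardness.

For the oracle bound take the empty graph, so that $P=P_0$ has $2^\ell$ minimizers. After fewer than $2^\ell-1$ evaluations, one of them has been neither evaluated nor returned. Place $\chi$ there and conclude as in part b). ∎

Carstensen [3] showed that parametric cut problems can have exponentially many breakpoints. The construction above gives a short example in the form requested in [12, Sect. 6]. Take $Q(s,t)=-2(s-t)^2$, $P=P_0$ and $w=A-B$. The quadratic submodular function $Y$ satisfies $Y\ge2w^2$, with equality at exactly $2^\ell$ points, and $w$ takes distinct values at them. Each is therefore the unique minimizer of $Y+\lambda w$ for some $\lambda$. Subtracting a multiple of $w$ from $Y$ makes these $\lambda$ positive, and adding a constant makes $w$ positive.

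### 5.2 Linear Criteria

By the last sentence of Theorem 3, the classification is unchanged if some of the criteria are required to be linear, as long as one is not. When all are linear, the boundary moves from (H2) to (H1).

**Proposition 7.** *Restrict (CP) to linear criteria. If (H1) holds, an $\varepsilon$-optimal solution can be found in time polynomial in $n$, $\log M$ and $\log(1/\varepsilon)$. Otherwise the problem is NP-hard.*

*Proof.* Let $f(x)=c^0+\sum_jx_jc^j$ and assume (H1). By Proposition 4 there is a vector $\lambda$ for which the least minimizer of $\lambda\cdot f$ is optimal. This minimizer has $x_j=1$ exactly when $\lambda\cdot c^j<0$. As in the zonotope method of [19], we enumerate the $O(n^p)$ sign vectors of the $n$ hyperplanes $\lambda\cdot c^j=0$ in polynomial time, and keep the best resulting point.

If (H1) fails, take a regular triple with $q_{11}\ge2$. Given a subset sum instance with positive integers $s_1,\dots,s_n$ and target $S\ge0$, put $A(x)=\sum_js_jx_j-S$, $N=S+\sum_js_j$ and $f^0=z+\eta A\,d$. With $\eta$ and the rounding chosen as in Lemma 9,
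$$\big|F(f(x))-F(z)-\eta^2q_{11}A(x)^2\big|\le\eta^2/4.$$
An $\eta^2/4$-optimal solution therefore satisfies $A(x)=0$ whenever this equation has a solution. ∎

## 6 Conclusion

For a fixed smooth outer function with positive partial derivatives, the complexity of (CP) is decided by two sign conditions on the Hessian along the level sets. Condition (H2) makes a monotone hull supermodular and leads to a polynomial algorithm. Its failure at a single point allows maximum cut to be embedded. Several questions remain.

- The degree of the running time in Theorem 1 grows with the number of monotone criteria. Is there an algorithm that is polynomial in $p$ as well, when $F$ is given by an oracle?
- When $F$ is a rational function satisfying (H2), is (CP) solvable in strongly polynomial time?
- What is the classification for piecewise smooth $F$? A minimum of finitely many functions satisfying (H2) is tractable by Theorem 1, so ridges need a separate treatment.
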